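# LIMITS OF THE δ-ALGORITHMIC SCHEME FOR PSEUDOMONOTONE VARIATIONAL INEQUALITIES IN EUCLIDEAN SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract:** The δ-algorithmic scheme solves paramonotone variational inequalities by projecting onto separating hyperplanes, with step sizes $\beta_k$ that are square summable but not summable. We determine how far it extends to single-valued pseudomonotone$_*$ operators with a concave modulus of continuity $\omega$. Its bounded sequences converge for all such problems if and only if $\sum\beta_k\omega(D_k)<\infty$, where $D_0=0$ and $D_{k+1}=\sqrt{1-\delta^2}\,D_k+\beta_k$. If the series diverges, an explicit problem on a polytope in $\mathbb R^4$ produces a circle of cluster points. We also consider all deterministic methods that evaluate the operator only outside a convex body of dimension at least two. Some such method converges to a solution for every continuous pseudomonotone$_*$ operator without zeros in the body if and only if the body has no facet.

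**Key words:** *variational inequality, pseudomonotone mapping, paramonotone mapping, separating hyperplanes, counterexample*

**Mathematics Subject Classification:** *47H05, 47J20, 49J40, 65K15, 90C30*

## 1 Introduction

Let $C\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $T:\mathbb R^n\to\mathcal P(\mathbb R^n)$. The Variational Inequality Problem asks for $x^*\in C$ and $u^*\in T(x^*)$ with
$$\langle u^*,x-x^*\rangle\ge0\quad\text{for all }x\in C.\tag{1.1}$$
We write $\mathrm{SOL}(T,C)$ for the set of such points $x^*$.

The δ-algorithmic scheme avoids projections onto $C$. It projects instead onto any half-space that contains $C$ and cuts off the open ball of radius $\delta\operatorname{dist}(x^k,C)$ around the iterate $x^k$. Gibali [10] proved, under a coercivity condition, that its cluster points solve (1.1) when $T$ is paramonotone and maximal monotone. He closes by observing that methods with exact projections achieve more in two respects: the whole sequence converges, and pseudomonotonicity is enough.

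We ask whether the scheme can be improved in the same two ways. Some substitute for paramonotonicity must remain, because the scheme fails for a rotation of the plane by a right angle. The standard substitute is pseudomonotonicity$_*$ (Definition 3.1). Each improvement is possible separately (Proposition 5.3). Our main results show that they cannot be combined in general, and locate the limit exactly.

- Theorem 5.4 gives a necessary and sufficient condition, on $\delta$, the step sizes and the modulus of continuity, for all bounded sequences to converge on all solvable single-valued pseudomonotone$_*$ problems. The step-size assumptions of [10] suffice only for a Lipschitz modulus. No prescribed step sizes suffice for all continuous operators.
- Theorem 6.2 shows that the obstruction is not peculiar to the scheme. Let $n\ge2$ and let $C$ be a convex body with a facet. Then no deterministic method that evaluates $T$ only at infeasible points converges to a solution for every continuous pseudomonotone$_*$ operator without zeros in $C$. Such a method does exist if $C$ has no facet, or if the operators are paramonotone.

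Section 2 reviews earlier work and Section 3 collects preliminaries. The scheme is recalled in Section 4. The two main results are proved in Sections 5 and 6, and Section 7 concludes.

## 2 Relation with Previous Work

The basic projection method is
$$x^{k+1}=P_C(x^k-\alpha_ku^k),\qquad u^k\in T(x^k).\tag{2.1}$$
With normalized steps that are square summable but not summable, it converges for continuous pseudomonotone$_*$ operators; see Santos and Scheimberg [15] for the setting of equilibrium problems. This class was introduced by Crouzeix, Marcotte and Zhu [7] and extended to point-to-set operators by Hadjisavvas and Schaible [11]. The method of Bao and Khanh [1] needs only pseudomonotonicity, but it also projects onto $C$.

Fukushima [9] replaced $C$ in (2.1) by a subgradient half-space, and Censor and Gibali [6] allowed any δ-separating half-space. Both assumed strong monotonicity. The paramonotone versions are due to Bello Cruz and Iusem [3] and Gibali [10]. Later work includes convergence of the whole sequence with an inner feasibility loop [4], random constraint projections [16], circumcentered steps [2], and a strongly convergent method that builds its cuts at feasible points [8]. These works concern monotone operators.

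Our positive results on the scheme use the quasi-Fejér arguments that are standard in this literature. The new parts are the necessity in Theorem 5.4 and the dichotomy in Theorem 6.2. Rotation is a familiar cause of nonconvergence. Brito, Lara and Yuan [5, Example 4.16] use it against the proximal point algorithm, for an operator that is star-monotone at only one of its zeros. Our operator is pseudomonotone$_*$ on the whole space and constant on $C$, so the failure is caused by infeasibility alone. The proof of Theorem 6.2 uses a resisting oracle in the sense of Nemirovski and Yudin [14].

## 3 Preliminaries

The metric projection $P_S$ onto a nonempty closed convex set $S$ is nonexpansive and satisfies
$$\|P_S(z)-c\|^2\le\|z-c\|^2-\operatorname{dist}(z,S)^2\quad\text{for all }c\in S.\tag{3.1}$$

**Definition 3.1.** Let $x,x'\in\mathbb R^n$, $u\in T(x)$ and $u'\in T(x')$ be arbitrary. The operator $T$ is

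(i) *paramonotone* if $\langle u'-u,x'-x\rangle\ge0$, and equality implies $u\in T(x')$;

(ii) *pseudomonotone* if $\langle u,x'-x\rangle\ge0$ implies $\langle u',x'-x\rangle\ge0$;

(iii) *pseudomonotone$_*$* if it is pseudomonotone, and $\langle u,x'-x\rangle=\langle u',x'-x\rangle=0$ implies $\lambda u\in T(x')$ for some $\lambda>0$.

Every paramonotone operator is pseudomonotone$_*$. The next lemma is the cutting plane property of [7, 11].

**Lemma 3.2.** *Let $T$ be pseudomonotone$_*$, $x^*\in\mathrm{SOL}(T,C)$, $x\in C$ and $u\in T(x)$. Then $\langle u,x-x^*\rangle\ge0$, and equality implies $x\in\mathrm{SOL}(T,C)$.*

*Proof.* The inequality follows from (1.1) and pseudomonotonicity. In case of equality, pseudomonotonicity also gives $\langle u^*,x^*-x\rangle\ge0$, so this product vanishes by (1.1). Hence $\lambda u^*\in T(x)$ for some $\lambda>0$, and $\langle u^*,c-x\rangle=\langle u^*,c-x^*\rangle\ge0$ for all $c\in C$. □

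All our examples are verified by the following test.

**Lemma 3.3.** *A single-valued operator $T$ is pseudomonotone$_*$ if the inequalities*
$$\langle T(x),x'-x\rangle\ge0\ge\langle T(x'),x'-x\rangle\tag{3.2}$$
*imply $T(x)=T(x')$.*

*Proof.* A pair violating Definition 3.1(ii) would satisfy (3.2) with two different products, which is impossible if $T(x)=T(x')$. A pair as in Definition 3.1(iii) also satisfies (3.2), so we may take $\lambda=1$. □

Note that (3.2) is symmetric in $x$ and $x'$.

**Definition 3.4.** A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. An operator $T:\mathbb R^n\to\mathbb R^n$ is *$\omega$-continuous* if for each bounded set there is $L$ such that $\|T(x)-T(x')\|\le L\omega(\|x-x'\|)$ on that set.

A modulus is subadditive. It satisfies $\omega(t)\ge t$ on $[0,1]$ and $\omega(\lambda t)\le\lambda\omega(t)$ for $\lambda\ge1$.

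We also use a standard fact. If $a_k,\varepsilon_k\ge0$, $\sum\varepsilon_k<\infty$ and $a_{k+1}\le(1+\varepsilon_k)a_k+\varepsilon_k$, then $\{a_k\}$ converges.

## 4 The δ-Algorithmic Scheme

We work under the following conditions.

**Condition 4.1.** $\mathrm{SOL}(T,C)\ne\emptyset$.

**Condition 4.2.** The graph of $T$ is closed, and $T$ is bounded on bounded sets.

Condition 4.2 holds for continuous operators and for maximal monotone operators with domain $\mathbb R^n$. It implies that $\mathrm{SOL}(T,C)$ is closed. We assume that $T$ has nonempty values wherever it is evaluated.

Throughout, $\delta\in(0,1]$, and the step sizes are positive numbers with
$$\sum_{k=0}^\infty\beta_k=\infty,\qquad\sum_{k=0}^\infty\beta_k^2<\infty.\tag{4.1}$$

**Algorithm 1**

**Initialization:** Select $x^0\in\mathbb R^n$.

**Iterative step:** Given $x^k$,

**(1)** take $u^k\in T(x^k)$, and put $\alpha_k=\beta_k/\max\{1,\|u^k\|\}$ and $z^k=x^k-\alpha_ku^k$;

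**(2)** choose a closed half-space $H_k^-\supseteq C$ with $\operatorname{dist}(x^k,H_k^-)\ge\delta\operatorname{dist}(x^k,C)$, where $H_k^-=\mathbb R^n$ is also allowed if $x^k\in C$;

**(3)** set $x^{k+1}=P_{H_k^-}(z^k)$.

**Remark 4.3.** Formula (4.6) of [10] sets $x^{k+1}=x^k$ when $x^k\in\operatorname{int}C$, which would stop the method at every interior point. We read it as $x^{k+1}=z^k$. Our counterexamples never enter $\operatorname{int}C$, so they are valid under either reading.

By (3.1) and nonexpansiveness, every $c\in C$ satisfies
$$\begin{aligned}\|x^{k+1}-c\|^2&\le\|x^k-c\|^2-2\alpha_k\langle u^k,x^k-c\rangle+\beta_k^2-\operatorname{dist}(z^k,H_k^-)^2,\\ \|x^{k+1}-c\|&\le\|x^k-c\|+\beta_k.\end{aligned}\tag{4.2}$$
As in [10, Lemma 5.4(i)], these inequalities make $\{x^k\}$ bounded under the coercivity condition of that paper: for some $c\in C$,
$$\langle u,x-c\rangle\ge0\quad\text{for all }u\in T(x)\text{ and all }x\text{ outside a bounded set.}\tag{4.3}$$

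Finally, we define
$$\mu=\sqrt{1-\delta^2},\qquad D_0=0,\qquad D_{k+1}=\mu D_k+\beta_k.\tag{4.4}$$

## 5 Convergence

We first show that $D_k$ bounds the infeasibility of the iterates. Write $d_k=\operatorname{dist}(x^k,C)$.

**Lemma 5.1.** *We have $D_k\to0$ and $\sum\beta_kD_k<\infty$. Every sequence generated by Algorithm 1 satisfies $d_k\le(1+d_0/\beta_0)D_k$ for $k\ge1$.*

*Proof.* Young's convolution inequality gives $\sum D_k^2\le(1-\mu)^{-2}\sum\beta_k^2$. This and the Cauchy–Schwarz inequality prove the first assertion.

By (3.1) with $c=P_C(x^k)$, the point $P_{H_k^-}(x^k)$ is within $\mu d_k$ of $C$. It is also within $\beta_k$ of $x^{k+1}$. Thus $d_{k+1}\le\mu d_k+\beta_k$, and so $d_k\le\mu^kd_0+D_k$. It remains to note that $D_k\ge\mu^k\beta_0$ for $k\ge1$. □

**Lemma 5.2.** *Let $T$ be pseudomonotone$_*$ and assume Conditions 4.1 and 4.2. Let $\{x^k\}$ be a bounded sequence satisfying (4.2), where $u^k\in T(w^k)$ and $\alpha_k=\beta_k/\max\{1,\|u^k\|\}$. Assume that $w^k-x^k\to0$ and $d_k\to0$. Then all cluster points of $\{x^k\}$ are solutions. If moreover*
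$$\sum_k\alpha_k\max\{0,\langle u^k,x^*-x^k\rangle\}<\infty\quad\text{for all }x^*\in\mathrm{SOL}(T,C),\tag{5.1}$$
*then $\{x^k\}$ converges.*

*Proof.* The vectors $u^k$ are bounded, so $\sum\alpha_k=\infty$ and $\beta_k^2/\alpha_k\to0$. Let $p^k$ be a solution nearest to $x^k$, put $e_k=\|x^k-p^k\|$, and fix $\varepsilon>0$.

There is $\gamma>0$ such that $\langle u^k,x^k-p^k\rangle\ge\gamma$ for all large $k$ with $e_k\ge\varepsilon$. Otherwise a subsequence would give, in the limit, a nonsolution $x\in C$, a vector $u\in T(x)$ and a solution $p$ with $\langle u,x-p\rangle\le0$. This contradicts Lemma 3.2.

By (4.2), $e_{k+1}^2\le e_k^2-\gamma\alpha_k$ for all large $k$ with $e_k\ge\varepsilon$, while $e_{k+1}\le e_k+\beta_k$ always. Hence $e_k<\varepsilon$ infinitely often, and $\limsup e_k\le\varepsilon$. So $e_k\to0$.

Under (5.1), inequality (4.2) shows that $\|x^k-x^*\|$ converges for every solution $x^*$. Taking a cluster point as $x^*$ completes the proof. □

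Each of the two improvements is therefore available by itself.

**Proposition 5.3.** *Assume Conditions 4.1 and 4.2, and let $\{x^k\}$ be generated by Algorithm 1.*

(i) *If $T$ is pseudomonotone$_*$ and $\{x^k\}$ is bounded, then all its cluster points are solutions.*

(ii) *If $T$ is paramonotone, then $\{x^k\}$ converges to a solution.*

*Proof.* Part (i) follows from Lemmas 5.1 and 5.2 with $w^k=x^k$. In (ii), monotonicity and (1.1) give
$$\langle u^k,x^*-x^k\rangle\le\langle u^*,x^*-x^k\rangle\le\|u^*\|d_k.$$
So (5.1) holds by Lemma 5.1. The sequence is then bounded by (4.2), and Lemma 5.2 applies. □

Our first main result states when the improvements can be combined.

**Theorem 5.4.** *Fix $\delta\in(0,1]$, step sizes satisfying (4.1), and a modulus $\omega$. The condition*
$$\sum_{k=0}^\infty\beta_k\,\omega(D_k)<\infty\tag{5.2}$$
*is necessary and sufficient for the following property.*

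(P) *For all $n$ and $C$, and every $\omega$-continuous pseudomonotone$_*$ operator satisfying Condition 4.1, every bounded sequence generated by Algorithm 1 converges to a solution.*

*If (5.2) fails, there is a counterexample in which $C\subset\mathbb R^4$ is a polytope, $T$ is constant on $C$ and satisfies (4.3), $x^0\in C$, and the cluster points form a circle. Up to a dilation, $T$ depends only on $\omega$, and $C$ only on $\delta$.*

*Proof of sufficiency.* Put $c^k=P_C(x^k)$ and let $x^*$ be a solution. Since $\langle T(c^k),x^*-c^k\rangle\le0$,
$$\langle T(x^k),x^*-x^k\rangle\le L\omega(d_k)\|x^*-c^k\|+\|T(x^k)\|d_k.$$
Lemma 5.1 and (5.2) now give (5.1), and Lemma 5.2 applies. □

### 5.1 The counterexample

Write $x=(\xi,y)\in\mathbb R^2\times\mathbb R^2$, with $\xi=(s,t)$. Let $B$ be the closed unit disc, let $P=P_B$, and let $J$ be the rotation of $\mathbb R^2$ by $\pi/2$. Define
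$$h(x)=\tfrac12\operatorname{dist}(\xi,B)^2+\tfrac12\operatorname{dist}(y,B)^2,\qquad\tau(x)=\tfrac t2-h(x),\qquad a(r)=\frac{\omega(r_+)+r_+}{8},$$
where $r_+=\max\{r,0\}$. Then $\nabla h(x)=(\xi-P\xi,\,y-Py)$. The function $\tau$ is concave, and $\tau<1$ everywhere. Our operator is
$$T(x)=-\nabla\tau(x)+a(\tau(x))\,\bigl(0,\;Jy+\tau(x)^2Py\bigr).\tag{5.3}$$
The term $Jy$ rotates the points where $\tau>0$. The much smaller term $\tau^2Py$ is there to ensure Definition 3.1(iii).

**Lemma 5.5.** *The operator (5.3) is $\omega$-continuous and pseudomonotone$_*$, and it satisfies (4.3).*

*Proof.* The function $a\circ\tau$ is $\omega$-continuous by subadditivity of $\omega$, and the other ingredients of $T$ are Lipschitz on bounded sets. Also $\langle T(x),x\rangle\ge\|x\|^2-3\|x\|$, so (4.3) holds with $c=0$ whenever $0\in C$.

Let $x,x'$ satisfy (3.2). Write $\tau,\tau'$ and $a,a'$ for the values of $\tau$ and $a\circ\tau$ at these points. By symmetry we may assume $\Delta:=\tau'-\tau\ge0$. By concavity,
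$$E=\langle\nabla\tau(x),x'-x\rangle-\Delta\ge0,\qquad E'=\Delta-\langle\nabla\tau(x'),x'-x\rangle\ge0.$$
Put $v=y'-y$. Since $I-P$ is firmly nonexpansive, the sum $E+E'=\langle\nabla h(x')-\nabla h(x),x'-x\rangle$ satisfies
$$E+E'\ge\|\nabla\tau(x')-\nabla\tau(x)\|^2,\qquad E+E'\ge\|v\|^2-\langle Py'-Py,v\rangle.\tag{5.4}$$
The two products in (3.2) are
$$A=-\Delta-E+a\langle Jy+\tau^2Py,v\rangle\ge0,\qquad A'=-\Delta+E'+a'\langle Jy'+\tau'^2Py',v\rangle\le0.$$

Suppose first that $\tau\le0$. Then $a=0$, so $A\ge0$ forces $\Delta=E=0$. Hence $a'=0$, and $A'\le0$ forces $E'=0$. By (5.4), $T(x)=T(x')$.

Now suppose that $\tau>0$. Then $0<a\le a'\le1/4$ and $a'-a\ge\Delta/8$, so $1/a-1/a'\ge2\Delta$. Using $\langle Jv,v\rangle=0$, then (5.4), $\tau'<1$ and $\|Py\|\le1$, we obtain
$$\begin{aligned}0\ge\frac{A'}{a'}-\frac Aa&=\Delta\Bigl(\frac1a-\frac1{a'}\Bigr)+\frac Ea+\frac{E'}{a'}+\tau'^2\langle Py'-Py,v\rangle+(\tau'^2-\tau^2)\langle Py,v\rangle\\&\ge2\Delta^2+3(E+E')+\tau'^2\|v\|^2-2\tau'\Delta\|v\|\\&=\Delta^2+(\Delta-\tau'\|v\|)^2+3(E+E').\end{aligned}$$
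Thus $\Delta=0$, $v=0$ and $E+E'=0$. Again $T(x)=T(x')$, and Lemma 3.3 applies. □

The feasible set is chosen so that the bound of Lemma 5.1 is attained, up to a constant, at every step. Let $\vartheta\in(0,\pi/4]$ satisfy $\sin2\vartheta=\delta$, and put
$$n_\pm=(\pm\cos\vartheta,\sin\vartheta),\qquad v_\pm=(\pm\sin\vartheta,\cos\vartheta).$$
These unit vectors satisfy
$$\langle n_\pm,v_\pm\rangle=\delta,\qquad\langle n_\pm,v_\mp\rangle=0,\qquad\langle v_+,v_-\rangle=\mu\ge0.\tag{5.5}$$
The wedge $K=\{\xi\mid\langle n_+,\xi\rangle\le0,\ \langle n_-,\xi\rangle\le0\}$ is generated by $-v_+$ and $-v_-$. Hence $P_K(\rho v_\pm)=0$ for $\rho\ge0$. Define
$$C=\bigl(K\cap\{t\ge-\tfrac12\}\bigr)\times[-\tfrac12,\tfrac12]^2.\tag{5.6}$$
On $C$ we have $T=(0,-\frac12,0,0)$, so $\mathrm{SOL}(T,C)=\{0\}\times[-\frac12,\frac12]^2$.

*Proof of necessity in Theorem 5.4.* Assume that (5.2) fails. Sequences generated for $(T(\cdot/\lambda),\lambda C)$ with steps $\beta_k$ are dilations of those generated for $(T,C)$ with steps $\beta_k/\lambda$. For $\lambda\ge1$ this change of steps preserves the failure of (5.2). We may therefore assume that $\sum\beta_k^2\le(1-\mu)^2$. Then $\beta_k\le1$ and $D_k\le1$.

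Fix $\rho_0\in[0,\beta_0/2]$ and start at $\xi^0=\rho_0v_+$, $y^0=(\frac14,0)$. The choice $\rho_0=0$ gives $x^0\in C$. Let $\sigma_k$ be the sign of $(-1)^k$, and take
$$H_k^-=\{x\mid\langle n_{\sigma_k},\xi\rangle\le0\}.$$
Writing $\tau_k=\tau(x^k)$ and $b_k=\beta_ka(\tau_k)$, we claim that
$$\xi^k=\rho_kv_{\sigma_k},\qquad\rho_{k+1}=\mu\rho_k+\tfrac12\beta_k\cos\vartheta,\qquad y^{k+1}=(1-b_k\tau_k^2)y^k-b_kJy^k.\tag{5.7}$$

The recursion for $\rho_k$ gives $D_k/3\le\rho_k\le D_k$ for $k\ge1$. Since $b_k\le\beta_k/4$, the recursion for $y^k$ gives $\|y^k\|\le e^{1/32}/4<1/2$.

Suppose that (5.7) describes the iterates up to $x^k$. Then $x^k\in B\times B$ and $\|T(x^k)\|<1$, so $\alpha_k=\beta_k$. By (5.5),
$$\operatorname{dist}(x^k,C)=\rho_k,\qquad\operatorname{dist}(x^k,H_k^-)=\delta\rho_k,$$
so $H_k^-$ is admissible. The $\xi$-component of $z^k$ is $\rho_kv_{\sigma_k}+(0,\beta_k/2)$, which violates the inequality defining $H_k^-$. It is therefore projected onto the line $\mathbb Rv_{-\sigma_k}$, where its coordinate is $\mu\rho_k+\frac12\beta_k\cos\vartheta$. The $y$-component is not changed by the projection. This proves (5.7) by induction.

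It follows that $\xi^k\to0$, and that $\tau_k=\frac12\rho_k\cos\vartheta\in[D_k/9,D_k]$ for $k\ge1$. Step $k$ multiplies $\|y^k\|^2$ by the positive number $(1-b_k\tau_k^2)^2+b_k^2$. Both $\sum b_k\tau_k^2$ and $\sum b_k^2$ are finite, by Lemma 5.1 and (4.1). Hence $\|y^k\|\to r$ for some $r>0$.

Step $k$ also turns $y^k$ clockwise through an angle between $b_k/2$ and $2b_k$. These angles tend to zero, while
$$\sum_kb_k\ge\frac1{72}\sum_k\beta_k\omega(D_k)=\infty.$$
So the set of cluster points is the circle $\{0\}\times\{y\mid\|y\|=r\}$. □

**Remark 5.6.** If (5.2) fails, even boundedness can be lost under Conditions 4.1 and 4.2, in contrast with Proposition 5.3(ii). In $\mathbb R^3$ take
$$C=K\times\mathbb R,\qquad T(s,t,y)=-\tfrac12(0,1,g(t)),\qquad g(t)=\min\{1,\omega(t_+)\}.$$
Suppose that (3.2) holds with $t'>t$. Its first inequality forces $y'<y$. Subtracting the two inequalities then gives $g(t')\le g(t)$, so $T(x)=T(x')$. Hence $T$ is pseudomonotone$_*$. The half-spaces above produce the same $\xi^k$, and the last coordinate tends to $+\infty$.

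### 5.2 Special cases of the δ-algorithmic scheme

The half-spaces in the counterexample are the natural ones. Take $\rho_0>0$. By (5.5), each $x^k$ violates exactly one facet inequality of (5.6), the one defining $H_k^-$. Fukushima's method, applied to the maximum of the facet functions, selects this half-space. So does the interior anchor method [10, Algorithm 4], for every anchor, since the segment from $x^k$ to the anchor enters $C$ in the relative interior of that facet. With the step normalization of Algorithm 1, both methods therefore have a circle of cluster points.

We next make (5.2) explicit.

**Corollary 5.7.** *Let all step sizes satisfy (4.1), and let (P) be as in Theorem 5.4.*

(i) *For nonincreasing steps, (P) holds if and only if $\sum\beta_k\omega(\beta_k)<\infty$. In particular, if $\omega(t)=t^\gamma$ and $\beta_k=(k+1)^{-p}$, with $0<\gamma\le1$ and $\frac12<p\le1$, then (P) holds if and only if $p>1/(1+\gamma)$.*

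(ii) *For each $\delta$, (P) holds for all step sizes if and only if $\omega(t)=O(t)$ as $t\to0$.*

(iii) *For each $\delta$ and each sequence of step sizes, (P) fails for some modulus.*

(iv) *Let $\omega(t)=t^\gamma$ with $0<\gamma<1$, and let $0<\delta_0<1$. There are step sizes for which (P) holds if and only if $\delta>\delta_0$.*

*Proof.* (i) Necessity follows from $D_k\ge\beta_{k-1}\ge\beta_k$. For sufficiency put $\Phi(t)=\int_0^t\omega$. This function is convex, $t\omega(t)/2\le\Phi(t)\le t\omega(t)$, and $\Phi(\lambda t)\le\lambda^2\Phi(t)$ for $\lambda\ge1$. Thus
$$\Phi(D_{k+1})\le\mu\Phi(D_k)+(1-\mu)\Phi\Bigl(\frac{\beta_k}{1-\mu}\Bigr)\le\mu\Phi(D_k)+\frac{\Phi(\beta_k)}{1-\mu},$$
and so $\sum D_k\omega(D_k)<\infty$. Now use $\beta_k\omega(D_k)\le\beta_k\omega(\beta_k)+D_k\omega(D_k)$.

(ii) Sufficiency follows from Lemma 5.1. If $\omega(t)/t$ is unbounded, choose $t_i\downarrow0$ with $\omega(t_i)\ge2^it_i$ and $t_i^2\le2^{-i}$. Repeat the step $t_i$ exactly $\lceil2^{-i}t_i^{-2}\rceil$ times. Then $\sum\beta_k^2<\infty$ and $\sum\beta_k\omega(\beta_k)=\infty$. So (4.1) holds and (i) applies.

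(iii) For $i\ge1$ choose $k_i$ with $\sum_{k=1}^{k_i}\beta_k\ge2^i$, and put $t_i=\min\{1,D_1,\dots,D_{k_i}\}$. Let $\omega(t)=\sum_{i\ge1}2^{-i}\min\{1,t/t_i\}$. Each $i$ contributes at least $1$ to the series (5.2).

(iv) Let $\mu_0=\sqrt{1-\delta_0^2}$. Choose $p\in(\frac12,\frac1{1+\gamma})$, and then $\lambda>0$ with
$$p(1+\gamma)+\gamma\lambda\ln(1/\mu_0)=1.$$
Put $k_1=0$ and $k_{j+1}=k_j+1+\lceil\lambda\ln j\rceil$. Let $\beta_{k_j}=j^{-p}$, and let $\beta_k=e^{-k^2}$ for all other $k$. For $\mu\in(0,1)$, (4.4) gives $D_{k_j}=O(j^{-p})$ and
$$D_{k_{j+1}}=\mu^{\lceil\lambda\ln j\rceil}\bigl(j^{-p}+\mu D_{k_j}\bigr)+O(e^{-j^2}).$$
Hence $D_{k_{j+1}}$ has the exact order $j^{-p-\lambda\ln(1/\mu)}$. So (5.2) holds if and only if $\mu<\mu_0$. The case $\mu=0$ follows because $D_k$ is nondecreasing in $\mu$. □

Part (iv) has no counterpart for paramonotone operators, where every $\delta>0$ gives convergence.

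## 6 Exterior Methods

One might hope to avoid Corollary 5.7(iii) by adaptive steps, line searches, averaging or regularization. We now show that, on a body with a facet, none of these helps as long as $T$ is evaluated only outside $C$.

Let $C\subset\mathbb R^n$, $n\ge2$, be a *convex body*, that is, a compact convex set with nonempty interior. A *facet* is an $(n-1)$-dimensional intersection of $C$ with a supporting hyperplane. Let $\mathcal T(C)$ be the class of continuous pseudomonotone$_*$ operators $T:\mathbb R^n\to\mathbb R^n$ without zeros in $C$.

For such $T$, the solution set is nonempty [12] and lies in $\operatorname{bd}C$. It is closed and convex, because it equals $\{x\in C\mid\langle T(c),c-x\rangle\ge0\text{ for all }c\in C\}$.

**Definition 6.1.** An *exterior method* assigns to each $T\in\mathcal T(C)$ a sequence $\{x^k(T)\}\subset\mathbb R^n$ with the following property. For all $T$ and $k$ there is a finite set $Q\subset\mathbb R^n\setminus C$ such that $x^k(T')=x^k(T)$ whenever $T'\in\mathcal T(C)$ agrees with $T$ on $Q$. The method *solves* $T$ if $x^k(T)$ converges to a point of $\mathrm{SOL}(T,C)$.

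This covers every deterministic algorithm that evaluates $T$ finitely often per iteration, always at infeasible points. The algorithm may use $C$ in any way.

**Theorem 6.2.** *Let $C\subset\mathbb R^n$, $n\ge2$, be a convex body.*

(i) *Some exterior method solves every paramonotone $T\in\mathcal T(C)$.*

(ii) *Some exterior method solves every $T\in\mathcal T(C)$ if and only if $C$ has no facet.*

*Proof of (i) and of existence in (ii).* For each $k\ge1$ choose a finite $1/k$-net $N_k$ of $\operatorname{bd}C$. For each $c\in N_k$ choose a nonempty finite set $Y_{c,k}\subset\mathbb R^n\setminus C$ within distance $1/k^2$ of $c$.

If $C$ has no facet, we can arrange that $\operatorname{conv}Y_{c,k}$ meets $C$. Indeed, let $U$ be a neighborhood of $c$ relative to $\operatorname{bd}C$. If $\operatorname{conv}U$ missed $\operatorname{int}C$, then $U$ would lie in a supporting hyperplane, which would give a facet. So finitely many points of $U$ have a convex combination in $\operatorname{int}C$, and we move these points slightly out of $C$.

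Let $x^k$ be a point of least norm, selected by a fixed rule, in the compact set
$$X_k=\Bigl\{x\in C\Bigm|\max_{y\in Y_{c,k}}\langle T(y),y-x\rangle\ge-\tfrac1k\ \text{ for all }c\in N_k\Bigr\}.$$
If $X_k$ is empty, put $x^k=0$. This is an exterior method.

Let $x^*$ be the solution of least norm. Then $x^*\in X_k$ for large $k$, for one of two reasons.

- If $T$ is monotone, then $\langle T(y),y-x^*\rangle\ge\langle T(x^*),y-x^*\rangle\ge-\|T(x^*)\|/k^2$ for all $y\in Y_{c,k}$.
- If $C$ has no facet, some $y\in Y_{c,k}$ satisfies $\langle T(x^*),y-x^*\rangle\ge0$, and hence $\langle T(y),y-x^*\rangle\ge0$.

Every cluster point $\bar x$ therefore lies in $C$ and has $\|\bar x\|\le\|x^*\|$. By continuity, $\langle T(c),c-\bar x\rangle\ge0$ for all $c\in\operatorname{bd}C$. The choice $c=x^*$ shows that $\bar x$ lies in the supporting hyperplane at $x^*$ with normal $T(x^*)\ne0$. So $[\bar x,x^*]\subset\operatorname{bd}C$. Letting $c\to\bar x$ along this segment gives $\langle T(\bar x),x^*-\bar x\rangle\ge0$. By Lemma 3.2, $\bar x$ is a solution, and thus $\bar x=x^*$. □

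### 6.1 The obstruction at a facet

Assume that $C$ has a facet. Write $x=(y,t)\in\mathbb R^{n-1}\times\mathbb R$. After a rigid motion and a dilation,
$$\{\|y\|\le2,\ -2\le t\le0\}\subseteq C\subseteq\{t\le0\}.\tag{6.1}$$

By a *foliation* we mean a family of convex functions $\varphi_s:\mathbb R^{n-1}\to\mathbb R$, $s\in\mathbb R$, such that:

- $\varphi_s(y)$ and $\nabla\varphi_s(y)$ are continuous in $(s,y)$;
- $s\mapsto\varphi_s(y)$ is an increasing bijection of $\mathbb R$ for each $y$;
- $\varphi_s(y)\ge\|y\|^2+s$.

Each point $x=(y,t)$ has a unique *level* $s(x)$ with $t=\varphi_{s(x)}(y)$, and the level depends continuously on $x$. Put
$$T_\varphi(x)=\bigl(\nabla\varphi_{s(x)}(y),\,-1\bigr).$$
We call the norm of the first component the *slope* of $T_\varphi$ at $x$.

**Lemma 6.3.** *We have $T_\varphi\in\mathcal T(C)$. If $s(x')<s(x)$, then $\langle T_\varphi(x'),x'-x\rangle>0$.*

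*Proof.* With $s=s(x)$ and $s'=s(x')$, convexity gives
$$\langle T_\varphi(x'),x'-x\rangle=t-\varphi_{s'}(y')-\langle\nabla\varphi_{s'}(y'),y-y'\rangle\ge\varphi_s(y)-\varphi_{s'}(y).$$
This proves the second assertion. Consequently (3.2) forces $s=s'$ and equality in the display. The tangent plane of $\varphi_s$ at $y'$ then touches the graph at $y$, so the two gradients coincide. Apply Lemma 3.3. □

Let $e_1$ be the first unit vector of $\mathbb R^{n-1}$ and let $b=e_1/2$. Call $(\varphi,\sigma)$ *admissible* if $\varphi$ is a foliation, $\sigma\ge-1$ and $\varphi_\sigma(\pm b)<0$. For $0\le\eta\le1$ define the compact set
$$W(\varphi,\sigma,\eta)=\{(y,t)\mid\varphi_\sigma(y)\le t\le\eta\}.$$
By (6.1), all its points are within distance $\eta$ of $C$. The next lemma moves all solutions to a chosen side by changing the operator only on this set.

**Lemma 6.4.** *Let $(\varphi,\sigma)$ be admissible, $0<\eta\le1$, $\theta>0$ and $\kappa\in\{-1,1\}$. Put $W=W(\varphi,\sigma,\eta)$. There is an admissible pair $(\psi,\sigma')$ with $\psi_{\sigma'}\ge\varphi_\sigma$ such that:*

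(a) *$T_\psi=T_\varphi$ outside $W$;*

(b) *the slope of $T_\psi$ on $W$ is at most the larger of $\theta$ and the maximal slope of $T_\varphi$ on $W$;*

(c) *the slope of $T_\psi$ is less than $\theta$ on $W(\psi,\sigma',0)$;*

(d) *every $(y,t)\in\mathrm{SOL}(T_\psi,C)$ satisfies $\kappa y_1\le-1/2$.*

*Proof.* Choose $\sigma^*>\sigma$ and $0<\nu\le\eta/4$ with $\varphi_{\sigma^*}(\pm b)<-\nu$. Since $\sigma<0$, there is a continuous strictly increasing function $m:\mathbb R\to(-\infty,\nu)$ with $m(\sigma^*)=0$ and with $m(s)\le s-1$ for $s\le\sigma$. We use the smoothed maximum
$$M(u,v)=\max\{u,v\}+\frac{(\nu-|u-v|)_+^2}{4\nu}.$$
It is convex and continuously differentiable, and its partial derivatives are nonnegative with sum $1$. For $0\le\varepsilon\le\min\{\nu/2,\theta\}$ define
$$\psi^\varepsilon_s(y)=M\bigl(\varphi_s(y),\ \varepsilon\kappa y_1+m(s)\bigr)\ge\varphi_s(y).$$

The value and the gradient of $\psi_s^\varepsilon$ at $y$ equal those of $\varphi_s$ unless
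$$\varphi_s(y)<\varepsilon\kappa y_1+m(s)+\nu.\tag{6.2}$$
Since $\varphi_s(y)\ge\|y\|^2+s$, inequality (6.2) cannot hold for $s\le\sigma$. It follows that $\psi^\varepsilon$ is a foliation.

If (6.2) holds, then $s>\sigma\ge-1$ and $\|y\|^2-1<\|y\|/8+1/2$, so $\|y\|<2$. Hence $\varphi_s(y)<3\nu$ and $\psi_s^\varepsilon(y)<4\nu$. Both $(y,\varphi_s(y))$ and $(y,\psi^\varepsilon_s(y))$ therefore lie in $W$. This proves (a). It also proves (b), because $\nabla\psi_s^\varepsilon(y)$ is a convex combination of $\nabla\varphi_s(y)$ and $\varepsilon\kappa e_1$.

The function $\psi^0_{\sigma^*}$ is nonnegative and vanishes at $\pm b$. So $T_{\psi^0}$ has slope zero on $W(\psi^0,\sigma^*,0)$. The compact sets $W(\psi^0,s,0)$ decrease to this set as $s\uparrow\sigma^*$. Fix $\sigma'\in(\sigma,\sigma^*)$ such that (c) holds for $\psi^0$, and note that $\psi^0_{\sigma'}(\pm b)<0$. By compactness and continuity in $\varepsilon$, both strict inequalities persist for small $\varepsilon>0$.

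For small $\varepsilon>0$, the equation $m(s)=\varepsilon/2$ has a solution $s$ so close to $\sigma^*$ that $\varphi_s(-\kappa b)<-\nu$. The point $c=(-\kappa b,0)\in C$ then has level $s$, and $T_{\psi^\varepsilon}(c)=(\varepsilon\kappa e_1,-1)$. By Lemma 3.2, every solution $(y,t)$ satisfies
$$0\le\langle T_{\psi^\varepsilon}(c),c-(y,t)\rangle=-\varepsilon\bigl(\tfrac12+\kappa y_1\bigr)+t.$$
Since $t\le0$, this gives (d). Take $\psi=\psi^\varepsilon$. □

*Proof of nonexistence in Theorem 6.2(ii).* Suppose that an exterior method solves every operator in $\mathcal T(C)$. Start with $\varphi^0_s(y)=\|y\|^2+s$, $\sigma_0=-1$, $\eta_0=1$ and $k_0=0$.

For $j\ge1$, apply Lemma 6.4 to $(\varphi^{j-1},\sigma_{j-1})$ with $\eta=\eta_{j-1}$, $\theta=2^{-j}$ and $\kappa=(-1)^j$. Call the result $(\varphi^j,\sigma_j)$ and put $T_j=T_{\varphi^j}$. The method solves $T_j$. So by (d) there is $k_j>k_{j-1}$ such that
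$$(-1)^j\bigl(x^{k_j}(T_j)\bigr)_1\le-\tfrac14.\tag{6.3}$$
Let $Q_j$ be a finite set that determines this output, as in Definition 6.1. It has positive distance from $C$. Using (c), choose $0<\eta_j\le\eta_{j-1}/2$ so small that $W_j=W(\varphi^j,\sigma_j,\eta_j)$ misses $Q_j$ and that $T_j$ has slope less than $2^{-j}$ on $W_j$.

The sets $W_j$ decrease. By (a) and (b), the operators $T_j$ and $T_{j+1}$ agree outside $W_j$, and both have slope at most $2^{-j}$ on $W_j$. Hence $T_j$ converges uniformly to a continuous operator $T$ with last component $-1$, and $T=T_j$ outside $W_j$.

Let $Z=\bigcap_jW_j$. On $Z$ we have $T=(0,-1)$. The set $\{\varphi^j_{\sigma_j}\le0\}$ lies in the unit ball, and on it the gradient of $\varphi^j_{\sigma_j}$ has norm at most $2^{-j}$. Thus $\varphi^j_{\sigma_j}\ge-2^{-j}$. Since $\eta_j\to0$, we get $Z\subseteq\{t=0\}$.

We now apply Lemma 3.3 to $T$. Let $x,x'$ satisfy (3.2).

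- If both points lie in $Z$, then $T(x)=T(x')$.
- If neither lies in $Z$, then $T$ agrees with some $T_j$ at both points. The proof of Lemma 6.3 gives $T(x)=T(x')$.
- Suppose that $x\in Z$ and $x'=(y',t')\notin Z$. The first inequality of (3.2) says that $t'\le0$. Choose $j$ with $x'\notin W_j$. In the foliation $\varphi^j$ we then have $s(x')<\sigma_j\le s(x)$. Lemma 6.3 gives $\langle T(x'),x'-x\rangle>0$, contrary to (3.2).

Therefore $T\in\mathcal T(C)$. Since $T=T_j$ on $Q_j$, we have $x^{k_j}(T)=x^{k_j}(T_j)$ for every $j$. By (6.3), the sequence $\{x^k(T)\}$ does not converge, a contradiction. □

### 6.2 Evaluation at feasible points

The restriction to infeasible evaluations is essential. The interior anchor method of [10] already computes a feasible point in each iteration, and it is enough to evaluate $T$ there. Feasible evaluation points are also used in [8], and radially projected ones by Mhammedi [13] in online convex optimization. In this subsection $C$ may be unbounded.

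**Algorithm 2**

**Initialization:** Select $p\in\operatorname{int}C$ and $x^0\in\mathbb R^n$.

**Iterative step:** If $x^k\in C$, put $w^k=x^k$ and $H_k^-=\mathbb R^n$. Otherwise let $w^k$ be the point of $[p,x^k]\cap\operatorname{bd}C$, and let $H_k^-\supseteq C$ be a half-space supporting $C$ at $w^k$. Take $u^k\in T(w^k)$, and compute $\alpha_k$, $z^k$ and $x^{k+1}$ as in Algorithm 1.

**Proposition 6.5.** *Let $T$ be a point-to-set pseudomonotone$_*$ operator, and assume Conditions 4.1 and 4.2 and (4.1). Then every sequence generated by Algorithm 2 converges to a solution.*

*Proof.* Let $C$ contain the ball of radius $r>0$ around $p$, and fix a solution $x^*$. Put
$$e_k=\|x^k-x^*\|,\qquad h_k=\operatorname{dist}(x^k,H_k^-),\qquad R_k=(e_k+\|x^*-p\|)/r.$$
Similar triangles give $\|x^k-w^k\|\le R_kh_k$. By Lemma 3.2,
$$\alpha_k\langle u^k,x^*-x^k\rangle\le\beta_kR_kh_k.$$
Also $\operatorname{dist}(z^k,H_k^-)^2\ge h_k^2/2-\beta_k^2$. Hence (4.2) yields
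$$e_{k+1}^2\le e_k^2+2\beta_kR_kh_k+2\beta_k^2-\tfrac12h_k^2\le e_k^2+(2+4R_k^2)\beta_k^2-\tfrac14h_k^2.$$
Therefore $\{e_k\}$ is bounded and $\sum h_k^2<\infty$. It follows that $x^k-w^k\to0$, that $d_k\to0$, and that (5.1) holds. Apply Lemma 5.2. □

## 7 Conclusions

The cluster point theorem for the δ-algorithmic scheme extends from paramonotone to pseudomonotone$_*$ operators, but convergence of the whole sequence does not. For single-valued operators with a prescribed modulus, condition (5.2) is exactly what bounded sequences need in order to converge. Facet hyperplanes of one polytope in $\mathbb R^4$ already realize the worst case.

The cause is the evaluation of $T$ at infeasible points. On a convex body with a facet, no deterministic method restricted to such points solves all continuous pseudomonotone$_*$ problems. When an interior point is known, moving the evaluation to the boundary restores convergence without any projection onto $C$. We have not treated randomized exterior methods, and we do not claim that dimension four is minimal in Theorem 5.4.
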